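# Near-Minimax Cautious Classification with Non-Ignorable Missing Data in Generative Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are missing not at random, marginalization can be almost always wrong and conservative inference almost always silent, even if accurate prediction is possible. We study the best risk that a classifier can guarantee when an unknown process hides the features supplied by any $k$ of $m$ overlapping sources. For every generative forest with factorized leaves, we compute in polynomial time a constant-length summary of an incomplete record for which the missingness is nearly ignorable. For every bounded loss, including losses on sets of classes, the Bayes decision given this summary is within $\varepsilon$ of the minimax risk against a polylogarithmically larger number of missing sources. Unless NP ⊆ BPP, a logarithmic factor is necessary for forests, and no polylogarithmic factor is possible for general probabilistic circuits.

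**Keywords:** generative random forests · probabilistic circuits · non-ignorable missing data · minimax classification.

## 1 Introduction

This paper shows how to obtain from a generative forest, in polynomial time, a nearly optimal classifier for data missing not at random (MNAR).

Generative Random Forests (GeFs) [5] handle missing features by marginalization, which is justified when values are missing at random [16]. For MNAR data, Villanueva Llerena, Mauá and Antonucci [17] apply the conservative inference rule (CIR) [19], which discards a class only if another class beats it under every imputation. Their algorithm is designed for class-factorized, deterministic, tree-shaped circuits. This covers a single tree, and for a forest the algorithm is a heuristic. They assess the resulting set-valued predictions by measures such as discounted accuracy [18].

Behind that work lies a broader question: how well can any classifier do when the missingness process is unknown, and can a forest reach that level efficiently? An exact algorithm for CIR would not answer it, because CIR can be far from optimal (Section 3).

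We let features be supplied by *sources*, such as sensors, medical tests or database tables. Sources may overlap and may have any size. Up to $k$ of the $m$ sources fail, in a way that depends arbitrarily on the features and the class. For a forest with $L$ leaves and $n$ features, our classifier competes with the best classifier for

$$K=O\big(\log L\,(k\log(mn)+\log L)\big)$$

failures. When each source is a single feature, $K=O(k\log L)$ suffices. For bounded $L$, the ratio $K/k$ in the general bound is optimal up to a constant. The forest structure matters: on the very circuits treated in [17], even an almost polynomial ratio is intractable.

The minimax formulation is that of robust inference, due to Mansour, Rubinstein and Tennenholtz [14] and Feige, Mansour and Schapire [9, 10]. Their local algorithms are the closest earlier work. Their running times grow with the number of corruptions available for a record, which here is about $m^k$. Feature deletion has also been studied for linear classifiers [11]. Against $k$ corrupted features, asymptotically optimal classifiers are known for two Gaussians with diagonal covariance [6]. We know of no published polynomial-time guarantee of our kind for general mixtures, even with single-feature sources.

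The proof borrows several ideas. Clipped likelihood ratios are due to Huber [13], and the alternative between a clipped test and a short coupling appears in Canonne et al. [3]. Building a decision from pairwise tests goes back to Le Cam and Birgé [2]. An adversary running multiplicative weights is used in [9]. We also use Bernoulli factories [8] and the boosting argument behind omnipredictors [12]. The central new step replaces all missingness patterns by $L$ auxiliary erasures per record, and solves the resulting game by a monotone dynamics that can be run on the observed features alone.

## 2 Generative Forests and Missing Sources

The features $\mathbf X=(X_1,\dots,X_n)$ take finitely many values, and the class $Y$ takes $c$ values. A Probabilistic Circuit (PC) is a directed acyclic graph of weighted sums and products over indicator functions, assumed smooth and decomposable. It is *deterministic* if at most one child of each sum is non-zero on any complete assignment. It is *class-factorized* if the parents of the indicators of $Y$ have scope $\{Y\}$.

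By a *forest* with $L$ leaves we mean a model

$$P(y,\mathbf x)=\sum_{a=1}^L w_a\,[\![y=y_a]\!]\,P_a(\mathbf x),$$

where $w_a>0$ and each $P_a$ is a product distribution. A GeF with fully factorized or naive Bayes leaves has this form once each leaf is split by class. We assume nothing about the number of trees, their depth, or the overlap between leaves. The random leaf that generates $(Y,\mathbf X)$ is denoted by $A$.

The *sources* are sets $G_1,\dots,G_m$ whose union is $\{1,\dots,n\}$. Let $\mathcal I_k$ be the family of unions of at most $k$ sources, including the empty union. We take $1\le k\le m$. The record $\mathbf x$ with the features in $I$ missing is written $\mathbf x_{-I}$. A *missingness process* is any conditional distribution of $I\in\mathcal I_k$ given $(Y,\mathbf X)$.

Let $d(\mathbf x,\mathbf x')$ be the least number of sources covering the features on which $\mathbf x$ and $\mathbf x'$ differ. This is a metric, and "Lipschitz" always refers to it.

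A *loss* $\ell$ assigns a number in $[0,1]$ to each decision and class. Decisions form a finite set, for instance the classes or the sets of classes. A classifier $\phi$ maps an incomplete record $\mathbf o$ to a random decision, with expected loss $\ell(\phi(\mathbf o),y)$. Its worst risk over all processes, and the minimax risk, are

$$R_k(\phi)=\mathbb E\max_{I\in\mathcal I_k}\ell(\phi(\mathbf X_{-I}),Y),\qquad \mathrm{opt}_k=\min_\phi R_k(\phi).$$

The minimum is over all classifiers, efficient or not.

We write TV for total variation distance. From here on, $O(\cdot)$ hides absolute constants. We use two standard inequalities, each valid with probability at least $1-2\exp(-s)$.

- *Bernstein.* A sum of independent terms bounded by $b$ in absolute value, whose second moments add up to at most $v$, is within $O(\sqrt{vs}+bs)$ of its mean.
- *McDiarmid.* A function of $v$ independent arguments, each of which can change it by at most 1, is within $O(\sqrt{vs})$ of its mean.

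## 3 Tractable Minimax Inference

Neither marginalization nor CIR approximates the minimax risk. Take $2q$ binary features, each its own source, and copy a uniform bit $b$ into the first $q$. With probability $q/(q+2)$, the class is $b$ and exactly one of the last $q$ features, chosen uniformly, equals 1. Otherwise the class is $1-b$ and the last $q$ features are 0.

Let the process hide the 1 in the second half whenever there is one. On those records, marginalization prefers the wrong class by odds of two to one, and CIR returns both classes. Yet answering $b$ errs with probability only $2/(q+2)$ under every process that hides fewer than $q$ features.

Some slack in the number of sources is unavoidable. Call a randomized algorithm *$\alpha$-competitive* if, given a model, the sources, $k$ and an incomplete record, it returns a class in expected polynomial time and satisfies $R_k\le \mathrm{opt}_{\alpha k}+1/30$ for the 0/1 loss. Let $N$ be the size of its input.

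**Theorem 1.** *Unless* NP ⊆ BPP, *the following hold for two classes.*

*(a) For some constant $c_0>0$, no algorithm is $(c_0\ln N)$-competitive on forests with three leaves.*

*(b) For every fixed $\gamma>0$, no algorithm is $2^{(\log N)^{1-\gamma}}$-competitive on class-factorized, deterministic, tree-shaped PCs.*

Its proof follows the conclusion. Our main result is that polylogarithmic slack suffices for every forest.

**Theorem 2.** *Fix $c$ and $\varepsilon>0$. There are a constant $C=C(c,\varepsilon)$ and a randomized algorithm, running in expected polynomial time, with the following properties. Given a forest, the sources, $k$ and an incomplete record $\mathbf o$, it returns a string $\Sigma(\mathbf o)$ of at most $C$ bits. Put*

$$K=C\ln(2L)\,\big(k\ln(2mn)+\ln(2L)\big).$$

*(i) The missingness is nearly ignorable for $\Sigma$:*

$$\mathbb E\max_{I\in\mathcal I_k}\mathrm{TV}\big(\Sigma(\mathbf X_{-I}),\Sigma(\mathbf X)\big)\le\varepsilon ,$$

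*where* TV *compares the output distributions for a fixed record.*

*(ii) For any loss, let $\phi$ compute $z=\Sigma(\mathbf o)$ and take a Bayes decision for the complete-data posterior $P(Y\mid\Sigma(\mathbf X)=z)$. Then*

$$R_k(\phi)\le\mathrm{opt}_K+\varepsilon .$$

*If every source is a single feature, one can take $K=Ck\ln(2L)$.*

The posterior in (ii) is a table of constant size. It can be estimated by sampling from the forest, at an arbitrarily small cost in risk. The summary does not depend on the loss, and the algorithm need not be told which sources failed.

The guarantee tolerates an imperfect model, such as one learned from incomplete data. If the true distribution is within total variation $\zeta$ of the forest, every risk changes by at most $\zeta$, so (ii) holds with $\varepsilon+2\zeta$.

Sections 4 to 6 prove Theorem 2. We first treat a pair of leaves, then combine all pairs to produce one stable bit, and finally collect a constant number of such bits.

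## 4 Comparing Two Leaves

We show that two leaves can either be told apart whichever sources fail, or be blurred so that no $k$ sources matter to their likelihood ratio. In the second case, blurring loses little information about any Lipschitz function.

*One feature.* Let $p,q$ be distributions on a finite set. Define their contrast $\chi=(p-q)/(p+q)$, with $0/0=0$. Let $[\chi]_\tau$ be $\chi$ clipped to $[-\tau,\tau]$, and put

$$\Delta=\sum_{|\chi|>\tau}|p-q|,\qquad H(\tau)=\sum (p-q)[\chi]_\tau=\tau\Delta+\sum_{|\chi|\le\tau}(p+q)\chi^2 .$$

The function $H$ is nondecreasing and at most 2.

The *$\tau$-blur* erases a value $x$, replacing it by a symbol $\star$. It does so with probability 1 if $|\chi(x)|>\tau$, and with probability $\gamma=\min(1,\Delta/\tau)$ otherwise. Let $\tilde p,\tilde q$ be the output distributions and $\tilde\chi$ their contrast. Let $p^\star,q^\star$ be the distributions of the input given that it was erased.

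**Lemma 1.** *For $0<\tau<1$ and $H=H(\tau)$:*

*(a) $|\tilde\chi|\le\tau$ and $\sum(\tilde p+\tilde q)\tilde\chi^2\le H$;*

*(b) $\tilde p(\star)\le 2H/\tau^2$;*

*(c) $\tilde p(\star)\,\mathrm{TV}(p^\star,q^\star)\le 3H/\tau$.*

*Parts (b) and (c) also hold with $\tilde q(\star)$ in place of $\tilde p(\star)$.*

*Proof.* If $\Delta=0$, nothing is erased and the claims are immediate, reading the left side of (c) as 0. Otherwise, values that survive keep their contrast. We have $|\tilde p(\star)-\tilde q(\star)|\le(1-\gamma)\Delta$ and $\tilde p(\star)+\tilde q(\star)\ge2\gamma$. Hence $|\tilde\chi(\star)|\le\tau$, and $\star$ contributes at most $\tau\Delta$ to the sum in (a).

The values with $|\chi|>\tau$ have probability at most $\Delta/\tau$, so $\tilde p(\star)\le2\Delta/\tau$. This gives (b).

Before normalization, the two distributions of the erased value differ in $\ell_1$ by at most $\Delta+2\gamma\tau\le3\Delta$. After normalization their TV distance is at most $3\Delta/\tilde p(\star)$, which gives (c). □

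*All features.* A *blur* of a record erases each feature independently, with a probability that depends on its value. We write $\mathbf Z$ for the result, and $\tilde p_i,\tilde q_i$ for the distributions of $Z_i$ under product distributions $P,Q$.

**Lemma 2.** *Let $0<\eta,\delta<1/2$ and $\Lambda=\ln(1/\delta)$. Put $u=k\ln(2mn)+\Lambda$, or $u=k$ if all sources are single features. There is $\rho=O(u\Lambda/\eta)$ such that, for any product distributions $P,Q$, one of the following can be found in polynomial time.*

**Far pair.** *A test that, with probability at least $1-\delta$ under $P$ (resp. $Q$), returns 0 (resp. 1) on $\mathbf X_{-I}$ for all $I\in\mathcal I_k$.*

**Near pair.** *A blur for which $\tilde p_i$ and $\tilde q_i$ have equal supports and, under both $P$ and $Q$:*

*(N1) with probability at least $1-\delta$, all $I\in\mathcal I_k$ satisfy $\big|\sum_{i\in I}\ln(\tilde p_i(Z_i)/\tilde q_i(Z_i))\big|\le\eta$;*

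*(N2) for each 1-Lipschitz $f$, with probability at least $1-\delta$, $\;|f(\mathbf X)-\mathbb E_P[f\mid\mathbf Z]|\le\rho$.*

*If $P=Q$, the pair is declared near.*

*Proof.* Let $C_1$ be a large absolute constant, and let $t$ be the largest power of two not exceeding $\eta/(C_1u)$. Write $H_i,\chi_i$ for the quantities of feature $i$, and $H_B=\sum_{i\in B}H_i$.

Initially all features are *free*. Visit the scales $\tau=2^\nu t,\dots,2t,t$ in this order, where $\nu$ is least with $2^\nu t>2n$. At scale $\tau$, as long as the set $B$ of free features of some source satisfies

$$H_B(\tau)\ge\min(\tau,\tau^2), \tag{1}$$

make $B$ a *block*. Its features cease to be free and receive $\tau_i=\tau$. Features still free at the end receive $\tau_i=t$.

No block is formed at the first scale. Features with $\tau_i=\tau$ were therefore free when scale $2\tau$ ended, at which time (1) failed for every source. So every source $G$ satisfies

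$$\sum_{i\in G,\ \tau_i=\tau}H_i(\tau)\le4\min(\tau,\tau^2),\qquad \sum_{i\in G,\ i\text{ free}}H_i(t)\le t^2 . \tag{2}$$

Put $D=\sum_iH_i(\tau_i)/\tau_i$. Declare the pair far if $D\ge C_1\Lambda/t$, and near otherwise.

*Far pairs.* Let $U_i=[\chi_i(X_i)]_{\tau_i}/\tau_i\in[-1,1]$. Its mean under $P$ exceeds its mean under $Q$ by $H_i(\tau_i)/\tau_i$. Its second moment under either is at most $H_i(\tau_i)/\tau_i^2$. Let $U_i'$ be $U_i$ minus the midpoint of its two means. The test returns 0 if the sum of $U_i'$ over the observed features is positive, and 1 otherwise.

Under $P$, the sum over all features has mean $D/2$, and the second moments of the $U_i$ add up to at most $D/t$. With probability $1-\delta/2$ its deviation is $O(\sqrt{D\Lambda/t}+\Lambda)$, which is at most $D/4$ for large $C_1$.

For $I\in\mathcal I_k$, (2) bounds both the mean of $\sum_{i\in I}U_i'$ and the sum of the second moments of the $U_i$, $i\in I$, by $4k\nu$. There are at most $(m+1)^k$ sets $I$. By Bernstein's inequality with $s=2u$, all these partial sums are $O(k\nu+u)$ in absolute value with probability $1-\delta/2$. Moreover,

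$$k\nu=O\big(k\ln(2nk)+k\ln\tfrac1{kt}\big)=O(1/t).$$

So the partial sums are $O(1/t)$, which is below $D/4$. For single-feature sources they are simply bounded by $2k$. The test is therefore correct for all $I$, and the argument for $Q$ is symmetric.

*Near pairs.* The blur erases every block entirely and applies the $t$-blur to each free feature. The supports agree by Lemma 1(a).

Only free features contribute to (N1). Each log-ratio is at most $3|\tilde\chi_i|\le3t$ in absolute value, so its second moment is at most $9H_i(t)$. Its means under $P$ and $Q$ have opposite signs and differ by at most $3H_i(t)$. By (2), Bernstein's inequality and the same union bound, with probability $1-\delta$ all sums in (N1) are

$$O\big(kt^2+t\sqrt{ku}+tu\big)=O(tu),$$

which is at most $\eta$ for large $C_1$. For single-feature sources the bound $3kt$ suffices.

For (N2), we first show that a block $B$ formed at scale $\tau$ satisfies

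$$\mathrm{TV}(P_B,Q_B)\le4H_B(\tau)/\tau . \tag{3}$$

If $\tau\ge1$, this follows from (1). Otherwise apply the $\tau$-blur to the features of $B$, and couple first the blurred values and then the erased ones. By subadditivity of squared Hellinger distance and Lemma 1(a), the first step fails with probability at most

$$\Big(\sum_{i\in B}\sum\big(\sqrt{\tilde p_i}-\sqrt{\tilde q_i}\big)^2\Big)^{1/2}\le\sqrt{H_B(\tau)}\le H_B(\tau)/\tau ,$$

where the last inequality is (1). The second step adds at most $3H_B(\tau)/\tau$ by Lemma 1(c). This proves (3).

Given $\mathbf Z$, the blocks and the erased free features are independent, and each can change $f$ by at most 1. Every block contributes at least $t$ to $D$, so there are at most $D/t$ blocks. By Lemma 1(b), the expected number of erased free features is at most $2D/t$. With probability $1-\delta/3$ there are thus $O(\Lambda/t^2)$ independent arguments. McDiarmid's inequality then puts $f(\mathbf X)$ within $O(\Lambda/t)$ of its conditional mean, except with further probability $\delta/3$.

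It remains to compare the conditional means under $P$ and $Q$. Coupling argument by argument and using (3),

$$\big|\mathbb E_P[f\mid\mathbf Z]-\mathbb E_Q[f\mid\mathbf Z]\big|\le4D+\sum_{i\text{ free},\ Z_i=\star}\mathrm{TV}(p_i^\star,q_i^\star).$$

The last sum has independent terms in $[0,1]$ and mean at most $3D$, by Lemma 1(c). The right side is therefore $O(\Lambda/t)$ with probability $1-\delta/3$. This gives (N2) with $\rho=O(\Lambda/t)$. □

## 5 Combining the Comparisons

Let $1/\kappa\ge2$ be an integer, and put $\eta=\kappa^6$ and $\delta=\eta/L$. Apply Lemma 2 to $(P_a,P_b)$ for every ordered pair of leaves, including $a=b$. We implement all blurs with one uniform seed $\xi\in[0,1]^n$: feature $i$ is erased when $\xi_i$ is below its erasure probability. The blurred record of a near pair is written $\mathbf z_{ab}(\mathbf x,\xi)$.

*The game.* A *unit* is a tuple $v=(s,a,\mathbf x,\xi)$, where $s\in\{0,1\}$ is its *side*. Let $\mu$ be the measure of total mass 2 that gives each side the distribution of $(A,\mathbf X,\xi)$. A *site* is a triple $e=(a,b,\mathbf z)$, where $(a,b)$ is near and $\mathbf z$ has positive probability under its blur. Each unit has a set $\mathcal N(v)$ of sites:

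- on side 0, the sites $(a,b,\mathbf z_{ab}(\mathbf x,\xi))$ with $(a,b)$ near;
- on side 1, the sites $(b,a,\mathbf z_{ba}(\mathbf x,\xi))$ with $(b,a)$ near.

Thus $1\le|\mathcal N(v)|\le L$. Given weights $\omega(v)\in[1/2,2]$, a labeling $g$ of the sites by numbers in $[0,1]$ has cost

$$\mathrm{cost}_\omega(g)=\int\omega(v)\max_{e\in\mathcal N(v)}|g(e)-s|\,d\mu(v).$$

*The dynamics.* Fix real *offsets* $\beta(e)$. They are zero in the algorithm, but the analysis needs other values. Let $\sigma(x)=1/(1+\exp(-x))$. Start from $S_0=0$ and define

$$
\begin{aligned}
\pi_j(e\mid v)&\propto\exp\big((-1)^sS_j(e)\big)\quad\text{on }\mathcal N(v),\\
W_{j,s}(e)&=\int_{\text{side }s}\omega(v)\,\pi_j(e\mid v)\,d\mu(v),\\
g_j(e)&=\sigma\Big(\tfrac1\eta\big[\ln W_{j,1}(e)-\ln W_{j,0}(e)+\beta(e)\big]\Big),\\
S_{j+1}(e)&=S_j(e)+\eta\,g_j(e).
\end{aligned}\tag{4}
$$

The output is $\bar g=\frac1J\sum_{j<J}g_j=S_J/(\eta J)$, where $J=\lceil\eta^{-2}\ln(2L)\rceil$.

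**Lemma 3.** *(a) The output is pointwise nondecreasing in the offsets and in the weights on side 1, and nonincreasing in the weights on side 0.*

*(b) If the units having a site with $|\beta(e)|>\eta$ have measure $O(\eta)$, then $\mathrm{cost}_\omega(\bar g)\le\min_g\mathrm{cost}_\omega(g)+O(\eta)$.*

*Proof.* (a) The bracket in (4) is monotone in the weights and offsets in the stated directions. For $e'\ne e$, raising $S_j(e')$ cannot raise $\pi_j(e\mid v)$ on side 0 or lower it on side 1. So the bracket is nondecreasing in $S_j(e')$. Its derivative in $S_j(e)$ lies in $[-2,0]$. Since $\sigma'\le1/4$, the derivative of $S_{j+1}(e)$ in $S_j(e)$ is at least $1/2$. Each update is thus monotone, and (a) follows by induction.

(b) Each unit runs exponential weights with rate $\eta$ on at most $L$ actions, with gains $|g_j(e)-s|\in[0,1]$. Its average regret is at most $\ln L/(\eta J)+\eta/8\le2\eta$ [4, Theorem 2.2]. Integrating over units,

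$$\mathrm{cost}_\omega(\bar g)\le\frac1J\sum_{j<J}\sum_e\big[W_{j,0}\,g_j+W_{j,1}(1-g_j)\big](e)+O(\eta).$$

Consider a site with $|\beta|\le\eta$, and suppose $x=\ln(W_{j,1}/W_{j,0})\ge0$, the other case being symmetric. Its term exceeds $\min(W_{j,0},W_{j,1})$ by

$$(W_{j,1}-W_{j,0})(1-g_j)\le W_{j,1}\,x\exp(1-x/\eta)\le\eta W_{j,1}.$$

The remaining sites contribute $O(\eta)$ in total. Finally, every labeling $g$ satisfies

$$\sum_e\min(W_{j,0},W_{j,1})\le\sum_e\big[W_{j,0}\,g+W_{j,1}(1-g)\big]\le\mathrm{cost}_\omega(g).\qquad\square$$

*Local simulation.* There are exponentially many sites, but (4) can be simulated exactly at any one of them.

**Lemma 4.** *Let $\beta=0$, and suppose we can toss a coin of bias $\omega(v)/2$ for any unit. Then we can toss a coin of bias $\bar g(e)$ for any site, using in expectation $(2L)^{O(\eta^{-3})}$ such tosses and polynomial-time operations.*

*Proof.* For each $j$ we build three procedures:

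- a forward sampler, which draws $e$ from $\pi_j(\cdot\mid v)$;
- a backward sampler, which given $e$ draws $v$ proportionally to $\omega(v)\pi_j(e\mid v)\,d\mu(v)$;
- a coin of bias $g_j(e)$.

At level 0 the forward sampler is uniform. The backward sampler at $(a,b,\mathbf z)$ chooses side 0 or 1 with odds $w_aP_a(\mathbf Z=\mathbf z):w_bP_b(\mathbf Z=\mathbf z)$. It then draws $(\mathbf x,\xi)$ given $\mathbf z$, feature by feature. It accepts with probability $\omega(v)/(2|\mathcal N(v)|)\ge1/(4L)$, and otherwise restarts.

For the coin, put $r=1/\eta$ and note that $g_j=W_{j,1}^r/(W_{j,0}^r+W_{j,1}^r)$. Draw $r$ units with the backward sampler, repeat until all are on the same side, and return that side. This takes at most $r2^r$ draws in expectation.

To pass to level $j+1$, write $\theta=1-\exp(-\eta)$ and define $\zeta$ by

$$\exp\big(-\eta(1-|g_j(e)-s|)\big)=1-\theta\,\zeta(v,e).$$

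Draw a Poisson($\eta$) number, conditioned to be positive, of coins of bias $g_j(e)$. Then $\zeta(v,e)$ is the probability that at least one of them shows $s$. So we have a coin for $\zeta(v,e)$. Using the forward sampler, we also have one for $\bar\zeta(v)=\sum_e\pi_j(e\mid v)\zeta(v,e)$. By (4),

$$\pi_{j+1}(e\mid v)=\pi_j(e\mid v)\,\frac{1-\theta\zeta(v,e)}{1-\theta\bar\zeta(v)}.$$

The new forward sampler accepts a draw of the old one with probability $1-\theta\zeta$. The new backward sampler accepts a draw of the old one with probability

$$(1-\theta\zeta)\cdot\frac{1-\theta}{1-\theta\bar\zeta}.$$

To realize the second factor, draw $i\ge0$ with probability $(1-\theta)\theta^i$ and require $i$ coins of bias $\bar\zeta$ to show 1.

Both acceptance probabilities are at least $(1-\theta)^2$. Each level therefore multiplies the worst expected cost by $2^{O(r)}$, and there are $J$ levels. To obtain $\bar g(e)$, choose $j<J$ uniformly and toss the coin for $g_j(e)$. □

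*Incomplete records.* Call a function $h(a,\mathbf o)$ of a leaf and an incomplete record *$\eta$-stable* if

$$\mathbb E\max_{I\in\mathcal I_k}|h(A,\mathbf X_{-I})-h(A,\mathbf X)|\le\eta .$$

The same definition applies to functions of $\mathbf o$ alone. The next lemma finds a stable function that correlates with $h$ about as well as any sufficiently Lipschitz function does.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $h$ be $\eta$-stable with values in $[-1,1]$, and be given by a coin of bias $(1+h)/2$. Then there is a $C_0\kappa$-stable function $\psi(\mathbf o)\in[0,1]$ such that*

$$\mathbb E\big[h(A,\mathbf X)\,(f(\mathbf X)-\psi(\mathbf X))\big]\le C_0\kappa$$

*for every $(\eta/\rho)$-Lipschitz $f$ with values in $[0,1]$. A coin of bias $\psi(\mathbf o)$ takes in expectation $(2L)^{O(\eta^{-3})}$ tosses of the given coin and polynomial-time operations.*

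*Proof.* **The algorithm.** Let $\mathbf o=\mathbf x_{-I}$. Draw a seed $\xi$, and draw $\lambda$ uniformly from $\{1+i\kappa^4:0\le i<\kappa^{-2}\}$. Delete the features in $I$ from the forest, keeping the same near pairs and the same blurs on the other features. On this reduced system, consider (4) with zero offsets and weights

$$\omega^I(s,a,\mathbf x',\xi')=\begin{cases}1-\kappa h(a,\mathbf x'_{-I})&\text{if }s=0,\\ \lambda\,(1+\kappa h(a,\mathbf x'_{-I}))&\text{if }s=1.\end{cases}$$

For a near pair, let $g^I_{ab}$ be the output at the site obtained by blurring $\mathbf o$ with $\xi$. If the blurred record has probability zero, use 0. For a far pair, let $g^I_{ab}$ be the answer of its test on $\mathbf o$. Put

$$F^I=\min_a\max_b g^I_{ab}.$$

Lemma 4 applies to the reduced system, since one toss of the given coin yields a coin of bias $\omega^I/2$. With $O(\eta^{-2}\ln 2L)$ tosses per pair we estimate $F^I$ with expected error at most $\eta$. We then toss a coin whose bias is the estimate. The overall probability $\psi(\mathbf o)$ of returning 1 is within $\eta$ of $\mathbb E_{\xi,\lambda}F^I$.

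**Two runs bound all patterns.** For a site $e=(a,b,\mathbf z)$ of the full system, put

$$\beta^I(e)=\sum_{i\in I}\ln\frac{\tilde p_i(z_i)}{\tilde q_i(z_i)},$$

using the blurred distributions of $(P_a,P_b)$. We claim that the full dynamics with weights $\omega^I$ and offsets $\beta^I$ has, at each site, the same score $S_j$ as the reduced dynamics at the corresponding reduced site.

Suppose this holds at step $j$. Then a unit's weight and its distribution over pairs depend only on its side, its leaf and its coordinates outside $I$. Since leaves are products, the full $W_{j,0}$ and $W_{j,1}$ equal the reduced ones multiplied by $\prod_{i\in I}\tilde p_i(z_i)$ and $\prod_{i\in I}\tilde q_i(z_i)$, respectively. The offset cancels these factors, so the claim holds at step $j+1$.

Let $g^+$ be the output of the full dynamics with offsets $\max_I\beta^I$, weights $\max_I\omega^I$ on side 1, and weights $\min_I\omega^I$ on side 0. The extrema are pointwise and range over $\mathcal I_k$. Define $g^-$ by exchanging maxima and minima. By Lemma 3(a), the output for *every* $I\in\mathcal I_k$ lies between $g^-$ and $g^+$.

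Write $\mathrm{cost}_{\omega^\emptyset}=\Gamma_0+\lambda\Gamma_1$, separating the two sides. Neither $\Gamma_0$ nor $\Gamma_1$ depends on $\lambda$, and $0\le\Gamma_1\le2$. Let $V(\lambda)=\min_g(\Gamma_0+\lambda\Gamma_1)(g)$.

By (N1), the units having a site with $\max_I|\beta^I|>\eta$ have measure at most $2L\delta=2\eta$. By stability of $h$, the weights of both runs are within $O(\eta)$ of $\omega^\emptyset$ in $L_1(\mu)$. Lemma 3(b) therefore gives

$$\Gamma_0(g^\pm)+\lambda\Gamma_1(g^\pm)\le V(\lambda)+O(\eta). \tag{5}$$

**The two runs divide the cost alike.** This is where the random choice of $\lambda$ is used. Evaluating $g^-$ at $\lambda-\kappa^4$ and $g^+$ at $\lambda+\kappa^4$, we get from (5)

$$\Gamma_1(g^-)\le\frac{V(\lambda)-V(\lambda-\kappa^4)}{\kappa^4}+O(\kappa^2),\qquad \Gamma_1(g^+)\ge\frac{V(\lambda+\kappa^4)-V(\lambda)}{\kappa^4}-O(\kappa^2).$$

The difference quotients lie in $[0,2]$, and their differences telescope over the $\kappa^{-2}$ values of $\lambda$. Hence $\mathbb E_\lambda[\Gamma_1(g^-)-\Gamma_1(g^+)]\le O(\kappa^2)$. Since $\lambda\ge1$ and $V(\lambda)\le V(1)+2\kappa^2$, (5) yields

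$$\mathbb E_\lambda\big[\Gamma_0(g^+)+\Gamma_1(g^-)\big]\le V(1)+O(\kappa^2). \tag{6}$$

**Comparison with $f$.** Below, $h$ and $f$ are evaluated at the complete record. Label each site $(a,b,\mathbf z)$ by $\mathbb E_{P_a}[f\mid\mathbf Z=\mathbf z]$. By (N2), outside a set of units of measure $2\eta$, all labels of a unit are within $\eta$ of $f(\mathbf x)$. Therefore

$$V(1)\le\mathbb E\big[(1-\kappa h)f+(1+\kappa h)(1-f)\big]+O(\eta). \tag{7}$$

Let $F^+$ be the maximum of $g^+$ over the sites of $(0,A,\mathbf X,\xi)$. Let $F^-$ be the minimum of $g^-$ over the sites of $(1,A,\mathbf X,\xi)$. If the test of some far pair involving $A$ errs for some $I$, reset $F^+=1$ and $F^-=0$. This happens with probability at most $2\eta$. Otherwise far pairs give $g^I_{Ab}=0$ and $g^I_{aA}=1$. In either case, for all $I\in\mathcal I_k$,

$$F^-\le\min_a g^I_{aA}\le F^I\le\max_b g^I_{Ab}\le F^+ . \tag{8}$$

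Up to $O(\eta)$, the left side of (6) is the expectation of $(1-\kappa h)F^++(1+\kappa h)(1-F^-)$. By (8) and $\kappa\le1/2$, this quantity is at least

$$1+\kappa h-2\kappa hF^\emptyset+\tfrac12(F^+-F^-).$$

Combining this with (6) and (7),

$$2\kappa\,\mathbb E\big[h(f-F^\emptyset)\big]+\tfrac12\,\mathbb E[F^+-F^-]\le O(\kappa^2).$$

Dropping the second term gives the correlation bound. Taking $f=0$ gives $\mathbb E[F^+-F^-]=O(\kappa)$, which with (8) gives stability. □

## 6 An Ignorable Summary

We now prove Theorem 2. The summary is built in rounds, each of which applies Lemma 5 to the part of the class that earlier bits leave unexplained.

*Parameters.* Let $T=\lceil(8c/\varepsilon)^2\rceil$. Choose reciprocals of integers $\kappa_{T-1},\dots,\kappa_0\le1/2$, in this order, so small that

$$cC_0\sum_{j<T}\kappa_j\le\frac\varepsilon4,\qquad cC_0\sum_{i<j}\kappa_i\le\kappa_j^6\quad\text{for all }j<T. \tag{9}$$

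They depend only on $c$ and $\varepsilon$. Let $\eta_j,\rho_j$ be the corresponding parameters of Section 5. For a large enough $C$, the value of $K$ in the theorem satisfies $c/K\le\eta_j/\rho_j$ for all $j$. This holds both for general sources and for single-feature sources.

*Construction.* Let $\Sigma_0$ be the empty string. Given $\Sigma_j$, let $p_j(y\mid z)=P(Y=y\mid\Sigma_j(\mathbf X)=z)$, and for each class $y$ put

$$h_{j,y}(a,\mathbf o)=[\![y_a=y]\!]-\mathbb E\,p_j(y\mid\Sigma_j(\mathbf o)).$$

Apply Lemma 5 with $\kappa_j$ to obtain $\psi_{j,y}$. To form $\Sigma_{j+1}(\mathbf o)$, append to $\Sigma_j(\mathbf o)$ one bit $B_{j,y}$ for each class, with bias $\frac14+\frac12\psi_{j,y}(\mathbf o)$. All bits are independent given $\mathbf o$.

The TV distance between two strings of independent bits is at most the sum of the differences of their biases. By induction and (9), $h_{j,y}$ is thus $\kappa_j^6$-stable, as Lemma 5 requires. For the same reason, $\Sigma=\Sigma_T$ satisfies (i) with $\varepsilon/4$.

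*Running time.* To toss the coin for $h_{j,y}$, draw $z=\Sigma_j(\mathbf o)$. Then sample complete records from the forest until one has summary $z$, and let $Y'$ be its class. Every string has probability at least $4^{-cj}$, so the expected number of samples is constant. Return $[\![y_a=y]\!]$ or $[\![Y'\ne y]\!]$ with equal probability. Each of the $T$ rounds multiplies the expected time by a polynomial in $L$, so the total is polynomial.

*Some round leaves nothing to learn.* Abbreviate $p_j(y)=p_j(y\mid\Sigma_j(\mathbf X))$. These posteriors form a martingale, so $\sum_{j<T}\sum_y\mathbb E(p_{j+1}(y)-p_j(y))^2\le1$. Fix a round $j$ whose inner sum is at most $1/T$. The residual $[\![Y=y]\!]-p_j(y)$ has mean zero, and $B_{j,y}$ is part of $\Sigma_{j+1}$. Hence

$$\mathbb E[h_{j,y}\psi_{j,y}]=2\,\mathbb E\big[([\![Y=y]\!]-p_j(y))B_{j,y}\big]=2\,\mathbb E\big[(p_{j+1}(y)-p_j(y))B_{j,y}\big]\le\frac2{\sqrt T}.$$

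Let $f$ be any $(c/K)$-Lipschitz function with values in $[0,1]$. Lemma 5, applied to $1-f$, gives

$$\mathbb E\big[(p_j(y)-[\![Y=y]\!])f(\mathbf X)\big]\le\frac2{\sqrt T}+C_0\kappa_j\le\frac{\varepsilon}{2c}. \tag{10}$$

*Comparison with the minimax classifier.* Fix a loss, and let $\phi^*$ attain $\mathrm{opt}_K$. Define

$$f_y(\mathbf x)=\min_{\mathbf x'}\Big\{\max_{I\in\mathcal I_K}\ell(\phi^*(\mathbf x'_{-I}),y)+\frac cK\,d(\mathbf x,\mathbf x')\Big\}.$$

Each $f_y$ is $(c/K)$-Lipschitz. Taking $\mathbf x'=\mathbf x$ shows that it has values in $[0,1]$ and that $\mathbb Ef_Y(\mathbf X)\le\mathrm{opt}_K$.

For every $\mathbf x$, a single random decision has loss at most $f_y(\mathbf x)$ for all $y$ at once. Indeed, for each class with $f_y(\mathbf x)<1$, a minimizer $\mathbf x^y$ differs from $\mathbf x$ on fewer than $K/c$ sources. The union $I$ of all these sources lies in $\mathcal I_K$, and $\mathbf x^y_{-I}=\mathbf x_{-I}$. So $\phi^*(\mathbf x_{-I})$ has loss at most $f_y(\mathbf x)$ for these classes. For the other classes the bound is trivial.

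It follows that the Bayes risk given $\Sigma_j(\mathbf X)$ is at most $\mathbb E\sum_yp_j(y)f_y(\mathbf X)$. By (10), this is at most $\mathrm{opt}_K+\varepsilon/2$. The Bayes risk given the longer string $\Sigma(\mathbf X)$ is no larger. By the bound proved for (i), missing sources add at most $\varepsilon/4$. This proves (ii). □

## 7 Conclusion

Every forest with factorized leaves has a short, efficiently computable summary for which non-ignorable missingness can be nearly ignored. Decisions based on it are near-minimax for all bounded losses, up to a polylogarithmic factor in the number of failed sources. Unlike CIR, the guarantee holds on average over records, but it is uniform over missingness processes and includes optimality.

The result concerns complexity and is not yet a practical method. The constants and the degree of the polynomial grow very quickly with $c/\varepsilon$, and we report no experiments. It remains open whether the factor $\log L$ is necessary, and whether general circuits admit a polylogarithmic factor when all sources are single features.

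## Proof of Theorem 1

We use two NP-hard gap problems. In each, given an instance of size $N$ and a number $k$, one must tell instances with a solution of size at most $k$ from those with no solution of size at most $\alpha k$.

- Set cover, with $\alpha=c_1\ln N$ for some constant $c_1>0$ [15].
- Satisfying a monotone AND–OR–AND formula with few true variables, with $\alpha=2^{(\log N)^{1-\gamma}}$ for any fixed $\gamma>0$ [7].

From either problem we build sources and two distributions $Q_0,Q_1$ with the following property. If the failed sources form a solution, the observed features have the same distribution under $Q_0$ and $Q_1$. Otherwise, the observed features of a sample from $Q_s$ determine $s$.

For set cover, the features are the elements and the sources are the sets. Let $Q_s$ be the point mass at $(s,\dots,s)$.

For a formula, we use formula-based secret sharing [1]. There is one binary feature for each occurrence of a variable, and the occurrences of one variable form a source. For each OR gate independently, give its AND terms uniform bits subject to having parity $s$, and copy each bit to all occurrences in its term. If a term is entirely hidden, the visible bits of its gate have the same distribution for both values of $s$. If no term of some gate is entirely hidden, its parity reveals $s$. This is the required property.

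Add a binary feature $X_0$ that forms its own source, and take the following mixture.

| Weight | $Y$ | $X_0$ | Other features |
|---|---|---|---|
| 0.4 | 0 | 0 | $Q_0$ |
| 0.3 | 1 | 1 | $Q_0$ |
| 0.3 | 1 | 0 | $Q_1$ |

For set cover this is a forest with three leaves. For a formula, represent each parity constraint by splitting its terms into halves, summing over the parity of the first half, and recursing. This gives a deterministic tree-shaped circuit of polynomial size. The three components have disjoint supports on the features, so the whole model is deterministic. Placing a unary sum above each class indicator makes it class-factorized.

Suppose an $\alpha$-competitive algorithm exists. Let $g$ be the probability that it answers 1 when only $X_0$ is missing and the other features are drawn from $Q_0$.

If there is no solution of size at most $\alpha k$, then answering the revealed bit $s$ shows that $\mathrm{opt}_{\alpha k}\le0.3$. The process that always hides $X_0$ gives

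$$R_k\ge0.4g+0.3(1-g).$$

Hence $g\le1/3$.

If there is a solution of size at most $k$, let the process hide that solution in the first and third components, and hide $X_0$ in the second. The first and third components then look alike, so the algorithm answers 1 on both with the same probability $g'$. Thus

$$R_k\ge0.4g'+0.3(1-g')+0.3(1-g)\ge0.6-0.3g .$$

Always answering 1 shows that $\mathrm{opt}_{\alpha k}\le0.4$. Hence $g\ge5/9$.

Estimating $g$ by sampling therefore decides the gap problem. The polynomial growth in instance size is absorbed by the choice of $c_0$ in (a), and by using a smaller $\gamma$ in the gap problem in (b). □
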